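\documentclass[11pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\K}{\mathbb{K}}

\title{Sharp Separation of Lyapunov Exponents for Randomly Perturbed Asymmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Short title: Separation of Lyapunov Exponents by Noise

\noindent PACS number(s): 05.40.-a, 02.10.Yn

\begin{abstract}
A sharp lower bound is found for the spacing of the Lyapunov exponents $\lambda_k$ of products of real or complex $N\times N$ matrices $H_t+A_t$. The entries of the $A_t$ are independent centred Gaussian variables of variance $N^{-1}v^2$. The $H_t$ form any stationary ergodic, log-integrable sequence over the same field, independent of the noise. For every $N$ and $k$, the area between the circles $|z|=e^{\lambda_{k+1}}$ and $|z|=e^{\lambda_k}$ is smallest exactly when $H_t=0$. An annulus of area $S$ centred at the origin contains at most $NS/(\pi v^2)+2$ of these circles. The same holds for averaged finite-time exponents without stationarity. Explicit bounds are also obtained for two classes of smooth non-Gaussian noise. Bednarski and Quas conjectured that, for Gaussian noise and $\|H_t\|\le1$, the identity gives the smallest gaps $\lambda_k-\lambda_{k+1}$. This is proved exactly for $N=2$, and to leading order in weak noise for every $N$.
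\end{abstract}

Noise spreads the spectrum of a matrix. For a single large asymmetric matrix one knows exactly how tightly the eigenvalues can remain packed after a random perturbation. For long products of matrices, where Lyapunov exponents take the place of eigenvalues, the available statements are much rougher. Such products describe, for instance, i) the linear stability of networks whose couplings fluctuate in time, and ii) the tangent dynamics of randomly perturbed maps. In both settings the gaps between the exponents are the rates at which initial directions are forgotten.

This letter deals with the products
\[
P_n=X_n\cdots X_1,\qquad X_t=H_t+A_t,
\]
of $N\times N$ matrices over $\K=\mathbb R$ ($\beta=1$) or $\K=\mathbb C$ ($\beta=2$). Angle brackets stand for expectation and $\|\cdot\|$ for the operator norm. The following is assumed throughout. The perturbations $A_t$ are independent and identically distributed, and have a density. The sequence $(H_t)$ is deterministic, or random and independent of $(A_t)$. The averages $\av{\log^+\|H_t\|}$ and $\av{\log^+\|A_t\|}$ are finite. The noise is called \emph{Gaussian} if its density is proportional to $\exp(-\beta\,\tr A^*A/2\sigma^2)$, so that
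\[
\av{a_{jk}}=0,\qquad \av{|a_{jk}|^2}=\sigma^2=N^{-1}v^2 .
\]

For one factor, Khoruzhenko \cite{Kh} computed the large-$N$ eigenvalue density of $H_0+A$. He observed that, whatever $H_0$ is, the density does not exceed $(\pi v^2)^{-1}$, its value for $H_0=0$. The spectrum therefore covers an area of at least $\pi v^2$. Rigorous versions are in \cite{Sn,TV,BYZ}. We show that the Lyapunov spectrum obeys the same law. In fact it does so for each pair of neighbouring exponents and at each finite $N$.

For an invertible matrix $Y$, let $s_1(Y)\ge\dots\ge s_N(Y)$ be its singular values. Let $r_k(Y)$ be the distance from its $k$th column to the span of the preceding columns. With $Q_0$ an independent Haar distributed unitary (for $\beta=1$, orthogonal) matrix, define the averaged finite-time exponents
\[
\lambda_k^{(n)}=n^{-1}\av{\log r_k(P_nQ_0)} .
\]
If $(H_t)$ is stationary and ergodic, they converge to the Lyapunov exponents, that is, to the almost sure limits of $n^{-1}\log s_k(P_n)$. For Gaussian noise and any deterministic sequence $(H_t)$,
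\begin{equation}\label{as}
n^{-1}\log s_k(P_n)-\lambda_k^{(n)}\longrightarrow0\qquad\text{almost surely.}
\end{equation}
Both facts are checked after the main proofs. In the theorems $1\le k<N$, and $\lambda_k$ may be read in either of two ways: as $\lambda_k^{(n)}$ for any $n\ge1$, or as the Lyapunov exponent when $(H_t)$ is stationary and ergodic.

Let $\psi=\Gamma'/\Gamma$. The function
\[
f(x)=\psi(\beta x/2)+\log(2/\beta)
\]
is an increasing concave bijection of $(0,\infty)$ onto $\mathbb R$. We parametrize the exponents by numbers $x_k>0$ through
\[
e^{2\lambda_k}=\sigma^2e^{f(x_k)} .
\]
For Gaussian noise and $H_t=0$, Newman's formula \cite{Ne} (see \cite{Fo} for $\beta=2$) says that $x_k=N-k+1$. In that case $e^{2\lambda_k}-e^{2\lambda_{k+1}}=\delta_k\sigma^2$, where
\[
\delta_k=e^{f(N-k+1)}-e^{f(N-k)},\qquad 0.84<\delta_k\le1 .
\]
Our main result is that no choice of $H_t$ brings two exponents closer than this.

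\begin{theorem}\label{T1}
Let the noise be Gaussian. Then $x_N\ge1$ and
\begin{equation}\label{main}
x_k-x_{k+1}\ge1,\qquad e^{2\lambda_k}-e^{2\lambda_{k+1}}\ge\delta_k\,\frac{v^2}{N}.
\end{equation}
If either inequality in (\ref{main}) is an equality for one $k$, then every $H_t$ in the product vanishes almost surely. Moreover, for $0\le R_1\le R_2$,
\begin{equation}\label{count}
\frac1N\,\#\{j:\ R_1\le e^{\lambda_j}\le R_2\}\le\frac{\pi(R_2^2-R_1^2)}{\pi v^2}+\frac2N .
\end{equation}
\end{theorem}

Inequality (\ref{count}) is the counterpart of the density bound of \cite{Kh}. It implies the counterpart of the area bound: the annulus $e^{\lambda_N}\le|z|\le e^{\lambda_1}$ has area at least $\pi v^2(1-2/N)$.

Up to a constant factor, the separation persists for noise with dependent or heavy-tailed entries.

\begin{theorem}\label{T2}
Let $A_t$ have density $e^{-V}$, where $\beta\,\tr A^*A/2\sigma^2-V(A)$ is a finite convex function of $A$. Then $e^{2\lambda_k}-e^{2\lambda_{k+1}}\ge\delta_k\sigma^2/3$.
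\end{theorem}

When the size of $H_t$ is controlled, one can ask for the gaps $\lambda_k-\lambda_{k+1}$ themselves. For real Gaussian noise and orthogonal $H_t$, Bednarski and Quas \cite{BQ} proved that
\begin{equation}\label{BQ}
\lambda_k=(N-2k)\,\sigma^2/2+o(\sigma^2)\qquad(\sigma\to0,\ N\text{ fixed}).
\end{equation}
They conjectured that, among all sequences with $\|H_t\|\le1$, the gaps are smallest for $H_t=I$.

\begin{theorem}\label{T3}
Let $\K=\mathbb R$ and $\av{\|H_t\|^2}\le M^2$ for all $t$. Let the entries of $A_t$ be independent copies of $\sigma g$, where $g$ has unit variance and an even, positive $C^1$ density $p$. Put $\varphi=-p'/p$ and suppose that
\[
J=\av{\varphi(g)^2},\qquad \kappa=\max\bigl\{J+1,\ \av{(g\varphi(g)-1)^2}\bigr\}
\]
are finite. Then
\begin{equation}\label{fisher}
\lambda_k-\lambda_{k+1}\ge\frac{\sigma^2}{JM^2+(\kappa N+\frac13)\,\sigma^2}.
\end{equation}
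For Gaussian noise $J=1$ and $\kappa=2$.
\end{theorem}

\begin{theorem}\label{T4}
Let $N=2$, let the noise be real or complex Gaussian with any $\sigma>0$, and let $\|H_t\|\le M$ for all $t$. Then $\lambda_1-\lambda_2$ is not less than its value for $H_t=MI$.
\end{theorem}

Theorem \ref{T4} is the conjecture of \cite{BQ} in dimension two. Comparison of (\ref{fisher}) with (\ref{BQ}) proves the conjecture to leading order as $\sigma\to0$ in every dimension. Its exact form for $N\ge3$ is not settled here.

A few words on earlier work. The classical criteria for distinct exponents \cite{Fu,GR,GM} are qualitative. Gaps that are uniform over bounded sequences $H_t$ were obtained by Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{AFGQ}. Bednarski, DeWitt and Quas \cite{BDQ}, building on \cite{GK}, proved the bound $C\sigma^2M^{-2}$ for $\sigma\le1\le M$ and a wide class of noise densities. Their constant is unspecified and depends on the density, and so on $N$. Drogin \cite{Dr} bounds the gaps of identically distributed products from below in terms of the smoothness of their law. He obtains gaps of at least $c/W$ for transfer matrices built from $W\times W$ GOE blocks. Fisher information was used to bound the top exponent of stochastic flows in \cite{BBP}. Theorem \ref{T3} belongs to this line of work, and its point is the explicit constant. Theorem \ref{T1} identifies the exact minimizer and needs no bound on $H_t$.

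Our starting point, identity (\ref{id}) below, is classical. It is a change of variables on the projective line of flags that differ only in their $k$-dimensional member. The entropy arguments of \cite{Le,BDQ} use the same projective lines. What we add is to evaluate the identity conditionally on the whole trajectory of flags. For Gaussian noise the local growth factors then become independent, and each can be compared with a $\chi$ variable of non-integer dimension.

\medskip

We turn to the proofs. Dividing $X_t$ by $\sigma$, we set $\sigma=1$. We work at finite $n$, and the inequalities pass to the limit $n\to\infty$.

Every invertible $Y$ can be written uniquely as $Y=QT$, where $T$ is upper triangular and $Q$ is unitary with the first non-zero entry of each column positive. Such a $Q$ represents a flag, and $|T_{jj}|=r_j(Y)$. The standard Jacobian of the Gram--Schmidt decomposition (see e.g.\ \cite[Ch.~3]{FoB}), with the phases absorbed into $T$, reads
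\begin{equation}\label{jac}
dY=\mathrm{const}\prod_{j=1}^N|T_{jj}|^{\beta(N-j)}\,dT\,dQ .
\end{equation}
Here $dT$ is Lebesgue measure and $dQ$ is the invariant probability measure on flags. Define recursively
\[
Y_t=X_tQ_{t-1}=Q_tT_t,\qquad r_{j,t}=r_j(Y_t).
\]
Then $P_nQ_0=Q_nT_n\cdots T_1$, and hence
\begin{equation}\label{mult}
r_j(P_nQ_0)=\prod_{t=1}^nr_{j,t},\qquad \lambda_j=\frac1n\sum_{t=1}^n\av{\log r_{j,t}} .
\end{equation}

All these logarithms are integrable. Indeed, in each theorem an entry of $A_t$ has a uniformly bounded conditional density $q$ given the other entries. In Theorem \ref{T3} this follows from $\sup p\le\int|p'|\le J^{1/2}$. In Theorem \ref{T2}, which includes the Gaussian case, convexity gives $q(z_0+z)\ge q(z_0)\exp(l(z)-\beta|z|^2/2)$ with a real linear function $l$, and we integrate over $z$. Now $\det X_t$ is the product of the ratios of consecutive leading principal minors. The $j$th ratio is $a_{jj}$ plus a function of $H_t$ and the other entries. So $\av{\log^-|\det X_t|}$ is bounded. Since $r_{j,t}\le\|X_t\|$ and $\prod_jr_{j,t}=|\det X_t|$, we get
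\begin{equation}\label{int}
\av{|\log r_{j,t}|}\le C\bigl(1+\av{\log^+\|X_t\|}\bigr),
\end{equation}
where $C$ depends only on $N$ and the noise.

Let $\zeta$ be any measurable function of an invertible matrix $Y=QT$ such that $\zeta(Y)$ determines $Q$. Write $\av{\cdot}_*$ for the conditional average given
\[
H_1,\dots,H_n,\quad Q_0,\quad \zeta(Y_1),\dots,\zeta(Y_n).
\]
The theorems will come from three choices of $\zeta$.

\begin{lemma}\label{L1}
Under $\av{\cdot}_*$ the matrices $Y_t$ are independent, and $Y_t$ has its conditional law given $H_t$, $Q_{t-1}$ and $\zeta(Y_t)$. The quantities $W_t=\av{(r_{k+1,t}/r_{k,t})^\beta}_*$ are almost surely finite, and
\begin{equation}\label{key}
\sum_{t=1}^n\av{\log W_t}\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Given all the $H$'s, $Q_0$ and $Y_1,\dots,Y_{t-1}$, the law of $Y_t$ depends only on $H_t$ and $Q_{t-1}$. Split it into the law of $\zeta(Y_t)$ and the law of $Y_t$ given $\zeta(Y_t)$. Later steps depend on $Y_t$ only through $Q_t$, which is a function of $\zeta(Y_t)$. This proves the first assertion.

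Next we show that, for every invertible $P$,
\begin{equation}\label{id}
\Bigl\langle\Bigl(\frac{r_{k+1}(PQ_0)}{r_k(PQ_0)}\Bigr)^{\beta}\Bigr\rangle_{Q_0}=1 .
\end{equation}
Let $B$ be the $2\times2$ diagonal block, in positions $k$ and $k+1$, of the triangular factor of $PQ_0$. Mix columns $k$ and $k+1$ of $Q_0$ by an independent $2\times2$ Haar matrix with first column $u$. This preserves the law of $Q_0$. After the mixing, $r_k=|Bu|$ and $r_kr_{k+1}=|\det B|$, so the quantity in (\ref{id}) equals $|\det B|^\beta|Bu|^{-2\beta}$. By polar coordinates in $\K^2=\mathbb R^{2\beta}$, the average of $|Bu|^{-2\beta}$ over $u$ is the ratio of the volumes of $\{|Bw|\le1\}$ and $\{|w|\le1\}$. This ratio is $|\det B|^{-\beta}$, which gives (\ref{id}).

By (\ref{mult}), (\ref{id}) and conditional independence, $\av{\prod_tW_t}=1$. Each $\log W_t$ is bounded below by the integrable variable $\beta\av{\log(r_{k+1,t}/r_{k,t})}_*$. Jensen's inequality now gives (\ref{key}).
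\end{proof}

We shall use the cut criterion of Karlin and Novikoff \cite{KN} in the following form.

\begin{lemma}\label{L2}
Let $q_0,q_1$ be probability densities on an open interval, with the same finite mean. Suppose that $q_1\le q_0$ on a subinterval and $q_1\ge q_0$ outside it. Then $\int\phi\,q_1\ge\int\phi\,q_0$ for every convex $q_0$-integrable $\phi$. The inequality is strict if $\phi$ is strictly convex and the two laws differ.
\end{lemma}

\begin{proof}
Suppose the laws differ. A single change of sign of $q_1-q_0$, at a point $c$, would give $\int(s-c)(q_1-q_0)\,ds\ne0$. So the subinterval has two distinct interior endpoints. Let $l$ be the affine function that agrees with $\phi$ at these points. Then $(\phi-l)(q_1-q_0)\ge0$ and $\int l\,(q_1-q_0)=0$, and both assertions follow.
\end{proof}

For real $x>0$, let $\chi_x$ be the positive random variable with density $Z(x)^{-1}r^{\beta x-1}e^{-\beta r^2/2}$. Then $\av{\log\chi_x^2}=(2/\beta)(\log Z)'(x)=f(x)$. Put $\omega(x)=\int_x^{x+1}f(s)\,ds$. Since $\av{\chi_x^{\pm\beta}}=Z(x\pm1)/Z(x)$, we have
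\begin{equation}\label{chi}
\frac2\beta\log\av{\chi_x^\beta}=\omega(x),\qquad
\frac2\beta\log\av{\chi_x^{-\beta}}=-\omega(x-1),
\end{equation}
the second formula for $x>1$. Define two functions $\Omega_\pm$ by
\[
\Omega_+(f(x))=\omega(x)\quad(x\ge1),\qquad
\Omega_-(f(x))=\omega(x-1)\quad(x\ge2).
\]
Each differs from its argument by at most $f(2)-f(1)$. Their derivatives are
\[
\Omega_\pm'(f(x))=\int_0^1\frac{f'(x\pm s)}{f'(x)}\,ds .
\]
The function $\psi'(y)=\sum_{j\ge0}(y+j)^{-2}$ is a sum of log-convex functions, so $f'$ is log-convex. Hence $f'(x+s)/f'(x)$ increases with $x$, and $f'(x-s)/f'(x)$ decreases. We conclude that \emph{$\Omega_+$ is convex and $\Omega_-$ is concave}.

\begin{lemma}\label{L3}
Let $d\ge1$, and let $r>0$ have density proportional to $r^{\beta d-1}e^{-\beta r^2/2}U(r)$, where $\log U$ is a non-decreasing convex function of $\log r$. Suppose that $\ell=\av{\log r^2}$ is finite. Then $\ell\ge f(d)$ and
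\[
\frac2\beta\log\av{r^\beta}\ge\Omega_+(\ell),
\]
with strict inequality in the last formula unless $U$ is proportional to a power of $r$. If $d\ge2$, then also
\[
\frac2\beta\log\av{r^{-\beta}}\ge-\Omega_-(\ell).
\]
\end{lemma}

\begin{proof}
As $U$ is non-decreasing, $r$ is stochastically larger than $\chi_d$. So $\ell=f(x)$ for some $x\ge d$. The variables $\log r$ and $\log\chi_x$ have the same mean. The ratio of their densities at $s$ is proportional to $e^{\beta(d-x)s}U(e^s)$. This ratio is log-convex, so the set where it is at most $1$ is an interval. Apply Lemma \ref{L2} with $\phi(s)=e^{\pm\beta s}$ and use (\ref{chi}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\zeta(Y)=Q$, and put $h_{j,t}=(Q_t^*H_tQ_{t-1})_{jj}$. By (\ref{jac}), the joint density of $(Q_t,T_t)$ given $H_t$ and $Q_{t-1}$ is
\begin{equation}\label{joint}
\mathrm{const}\prod_j|T_{jj}|^{\beta(N-j)}
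\exp\Bigl(-\frac\beta2\,\|T-Q^*H_tQ_{t-1}\|_2^2\Bigr),
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. So under $\av{\cdot}_*$ the entries of $T_t$ are independent. The $j$th diagonal entry has density proportional to
\begin{equation}\label{diag}
|z|^{\beta(N-j)}e^{-\beta|z-h_{j,t}|^2/2},\qquad z\in\K .
\end{equation}
Averaging over the sign or phase of $z$, we see that $r_{j,t}$ has a density as in Lemma \ref{L3}, with
\[
d=N-j+1,\qquad U(r)=\mathcal U(|h_{j,t}|\,r).
\]
Here $\mathcal U(y)=\cosh y$ for $\beta=1$, and $\mathcal U(y)$ is the Bessel function $I_0(2y)$ for $\beta=2$. Both are power series with non-negative coefficients, so $\log U$ is non-decreasing and convex in $\log r$.

Put $\ell_{j,t}=\av{\log r_{j,t}^2}_*$. By Lemma \ref{L3}, $\ell_{j,t}\ge f(N-j+1)$, and therefore $x_j\ge N-j+1$. Since $r_{k,t}$ and $r_{k+1,t}$ are conditionally independent, the same lemma gives
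\[
\frac2\beta\log W_t\ge\Omega_+(\ell_{k+1,t})-\Omega_-(\ell_{k,t})+\varepsilon(|h_{k+1,t}|).
\]
Here $\varepsilon(h)$ is the excess of $(2/\beta)\log\av{r^\beta}$ over $\Omega_+(\ell)$ for $d=N-k$ and $U(r)=\mathcal U(hr)$. It is zero for $h=0$ and positive for $h>0$.

Average this inequality over $t$ and over the randomness. The average of $\ell_{j,t}$ is $2\lambda_j=f(x_j)$. By (\ref{key}), the convexity of $\Omega_+$ and the concavity of $\Omega_-$,
\begin{equation}\label{final}
\omega(x_k-1)-\omega(x_{k+1})\ge\frac1n\sum_{t=1}^n\av{\varepsilon(|h_{k+1,t}|)}\ge0 .
\end{equation}
As $\omega$ is strictly increasing, $x_k-x_{k+1}\ge1$.

For the second inequality in (\ref{main}) we use the known fact that $e^\psi$ is convex. To verify it, let $w=\psi'^2+\psi''$. Then
\[
w(y)-w(y+1)=\frac2{y^2}\Bigl(\psi'(y)-\frac1{2y^2}-\frac1y\Bigr)>0,
\]
because the trapezoidal rule overestimates $\int_y^\infty s^{-2}ds$. Since $w(y)\to0$ as $y\to\infty$, it follows that $w>0$. Thus $e^{f(x+1)}-e^{f(x)}$ increases with $x$. Using $x_{k+1}\ge N-k$, we obtain
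\[
e^{f(x_k)}-e^{f(x_{k+1})}\ge e^{f(x_{k+1}+1)}-e^{f(x_{k+1})}\ge\delta_k .
\]
Equality here forces $x_k-x_{k+1}=1$.

From $\int_y^{y+1}\psi=\log y$ and the monotonicity and concavity of $\psi$ we get $y-\frac12<e^{\psi(y)}<y$. Hence $x-1<e^{f(x)}<x$. Together with convexity this gives $\delta_k\le1$. Also $\delta_k\ge e^{f(2)}-e^{f(1)}\ge\frac32e^{\psi(1)}>0.84$. If $R_1\le e^{\lambda_j}\le R_2$, then $R_1^2<x_j<R_2^2+1$. The $x_j$ are at least $1$ apart, so there are at most $R_2^2-R_1^2+2$ such indices. This is (\ref{count}), as $v^2=N$ in our normalization.

It remains to treat equality. By (\ref{joint}), the density of $Q_t$ given $H_t$ and $Q_{t-1}$ is at least $c_t=c\exp(-\beta\|H_t\|_2^2)$, where $c>0$ depends only on $N$ and $\beta$. Put $c_0=1$. Given the $H$'s, the flags at times $t-1$ and $t$ then have joint density at least $c_{t-1}c_t$. Therefore
\[
\av{\varepsilon(|h_{k+1,t}|)}\ge\av{c_{t-1}c_t\,\varepsilon(|u'^*H_tu|)},
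\]
where $u,u'$ are uniform unit vectors, independent of each other and of the $H$'s. The right side is positive unless $H_t=0$ almost surely. By (\ref{final}), this settles the case of finite $n$. In the stationary case the right side does not depend on $t\ge2$, so the strict inequality survives the limit $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\zeta(Y)$ consist of $Q$ and of all entries of $T$ except $z=T_{k+1,k+1}$. By (\ref{jac}), the conditional density of $z$ is proportional to
\[
|z|^{\beta(N-k-1)}e^{-\beta|z|^2/2+\Phi(z)}
\]
with $\Phi$ convex. Let $U(r)$ be the average of $e^{\Phi(ru)}$ over $u\in\K$ with $|u|=1$. This function is even and log-convex on $\mathbb R$. So for $r>0$ its logarithm is non-decreasing and convex in $\log r$, and Lemma \ref{L3} applies with $d=N-k$. It gives $x_{k+1}\ge N-k$ and
\[
\frac2\beta\log W_t\ge\Omega_+\bigl(\av{\log r_{k+1,t}^2}_*\bigr)-\log r_{k,t}^2 .
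\]
By (\ref{key}) and the convexity of $\Omega_+$, we get $2\lambda_k\ge\omega(x_{k+1})$.

Write $a=e^{f(x_{k+1})}$ and $b=e^{f(x_{k+1}+1)}$. The concavity of $f$ gives $e^{\omega(x_{k+1})}\ge\sqrt{ab}$ and $b/a\le e^{f(2)-f(1)}\le4$. Hence
\[
e^{2\lambda_k}-e^{2\lambda_{k+1}}\ge\sqrt{ab}-a=\frac{b-a}{1+\sqrt{b/a}}\ge\frac{\delta_k}3 .\qedhere
\]
\end{proof}

For Theorem \ref{T3} we replace Lemma \ref{L3} by an exponential form of the Cram\'er--Rao inequality.

\begin{lemma}\label{L4}
Let $\eta$ have a positive $C^1$ density $q$ with $\mathcal I=\int q'^2/q<\infty$, and let $\eta$ and $e^\eta$ be integrable. Then $L=\log\av{e^\eta}-\av\eta$ satisfies $L\ge(2\mathcal I+\frac13)^{-1}$.
\end{lemma}

\begin{proof}
Shift $\eta$ so that $\av{e^\eta}=1$ and $\av\eta=-L<0$. Let $\mathcal S=-\int q\log q$. For $y>0$, the relative entropy of $q$ with respect to the density $y^y\exp(ys-ye^s)/\Gamma(y)$ is non-negative. With Stirling's upper bound for $\Gamma$ this gives
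\[
\mathcal S\le\log\Gamma(y)-y\log y+y+yL\le\frac12\log\frac{2\pi}y+\frac1{12y}+yL .
\]
Take $y=1/(2L)$. Then $e^{2\mathcal S}\le4\pi eL\,e^{L/3}$. Stam's inequality \cite{St} states that $e^{2\mathcal S}\,\mathcal I\ge2\pi e$. Therefore $2\mathcal IL\ge e^{-L/3}\ge1-L/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\eta(Y)=\log(r_{k+1}(Y)/r_k(Y))$. Let $D$ be the diagonal matrix with $D_{kk}=-\frac12$, $D_{k+1,k+1}=\frac12$ and zeros elsewhere. The flow $Y\mapsto Ye^{sD}$ preserves Lebesgue measure, leaves $Q$ unchanged and adds $s$ to $\eta$. Take $\zeta(Y)=Ye^{-\eta(Y)D}$, which labels the orbits of the flow.

In the coordinates $(\zeta,\eta)$, Lebesgue measure is the product of $d\eta$ and a measure in $\zeta$. So the conditional density of $\eta_t=\eta(Y_t)$ is proportional to the density of $Y_t$ along the orbit. Its logarithmic derivative at the observed point is $-\Sigma$, where
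\[
\Sigma=\sum_{i,j}\varphi_{ij}\,(X_t\Delta)_{ij},\qquad
\varphi_{ij}=\varphi(a_{ij}),\qquad \Delta=Q_{t-1}DQ_{t-1}^* .
\]
Thus the conditional Fisher information $\mathcal I_t$ of $\eta_t$ has mean $\av{\Sigma^2}$.

The pair $(H_t,\Delta)$ is independent of $A_t$. The matrix $\Delta$ is symmetric and traceless, and $\|\Delta\|_2^2=\frac12$. Hence
\[
\Sigma=\sum_{i,j}\varphi_{ij}(H_t\Delta)_{ij}
+\sum_{i,j}(\varphi_{ij}a_{ij}-1)\Delta_{jj}
+\sum_i\sum_{j<l}(\varphi_{ij}a_{il}+\varphi_{il}a_{ij})\Delta_{jl}.
\]
Since $\varphi$ is odd and $\av{g\varphi(g)}=1$, all the summands are mutually orthogonal. Each factor $\varphi_{ij}a_{il}+\varphi_{il}a_{ij}$ has mean square $2(J+1)$. It follows that
\[
\av{\mathcal I_t}\le J\av{\|H_t\Delta\|_2^2}+\kappa N/2\le(JM^2+\kappa N)/2 .
\]
Now use (\ref{key}), Lemma \ref{L4} and Jensen's inequality:
\[
n(\lambda_k-\lambda_{k+1})=-\sum_t\av{\eta_t}
\ge\sum_t\bigl\langle\log W_t-\av{\eta_t}_*\bigr\rangle
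\ge\frac n{JM^2+\kappa N+\frac13}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Return to $\zeta(Y)=Q$. Let $g$ be a standard Gaussian variable in $\K$. For $h\ge0$ put
\[
m(h)=\av{|h+g|^\beta},\qquad \xi_h=|h+g|^\beta/m(h),
\]
\[
\alpha_1(h)=\av{\xi_h\log\xi_h},\qquad \alpha_2(h)=-\av{\log\xi_h}.
\]
By (\ref{diag}), the second diagonal entry of $T_t$ has the law of $h_{2,t}+g$. The first has the law of $h_{1,t}+g$ reweighted by $|z|^\beta$. Consequently $W_t=m(|h_{2,t}|)/m(|h_{1,t}|)$ and
\[
\beta\av{\log(r_{1,t}/r_{2,t})}_*=\alpha_1(|h_{1,t}|)+\alpha_2(|h_{2,t}|)-\log W_t .
\]
So (\ref{key}) gives
\begin{equation}\label{two}
\beta(\lambda_1-\lambda_2)\ge\frac1n\sum_t\av{\alpha_1(|h_{1,t}|)+\alpha_2(|h_{2,t}|)} .
\end{equation}
The diagonal entries of a $2\times2$ unitary matrix have equal moduli. Hence $W_t=1$ when $H_t=MI$, and (\ref{two}) is then an equality. It suffices to prove that $\alpha_1,\alpha_2$ are non-increasing, and that each $|h_{j,t}|$ is stochastically largest when $H_t=MI$. We use the elementary fact that $|h+g|$ increases stochastically with $h$.

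Put $\gamma=m(h)^{1/\beta}$. The density of $\rho=\xi_h^{1/\beta}$ is proportional to
\[
\rho^{\beta-1}e^{-\beta\gamma^2\rho^2/2}\,\mathcal U(b\rho),
\]
where $b=h\gamma$ increases with $h$. Both $\cosh y$ and $I_0(2y)$ have product expansions $\prod_i(1+y^2/z_i)$ with $z_i>0$. For $h'>h$, the logarithm of the ratio of the density for $h'$ to the density for $h$ is therefore an affine function of $\rho^2$ plus
\[
\sum_i\log\frac{1+b'^2\rho^2/z_i}{1+b^2\rho^2/z_i},\qquad b'>b .
\]
Each term is concave in $\rho^2$. So the density of $\xi_h$ lies below that of $\xi_{h'}$ on an interval and above it elsewhere. Both variables have mean $1$. Lemma \ref{L2}, applied to $\xi\log\xi$ and $-\log\xi$, gives $\alpha_j(h)\ge\alpha_j(h')$.

Now fix $H_t$ and the columns $q_1,q_2$ of $Q_{t-1}$. The first column $q_1'$ of $Q_t$ is parallel to $H_tq_1+A_tq_1$. Choose a unit vector $w_1$ parallel to $H_tq_1$ and a unit vector $w_2$ orthogonal to $H_tq_2$. As $N=2$, we have $|h_{j,t}|=|H_tq_j|\,|w_j^*q_1'|\le M|w_j^*q_1'|$ for $j=1,2$. For any unit vector $w$,
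\[
|w^*q_1'|^2=\frac{|\mu+g_1|^2}{|\mu+g_1|^2+|\mu'+g_2|^2}.
\]
Here $g_1,g_2$ are independent standard Gaussian variables, and $\mu,\mu'$ are the components of $H_tq_1$ along and across $w$. Since $|\mu|\le M$, this ratio is stochastically largest for $|\mu|=M$ and $\mu'=0$. That choice gives the law of $|h_{1,t}|^2/M^2=|h_{2,t}|^2/M^2$ for $H_t=MI$.
\end{proof}

We now check the two facts that relate $\lambda_k^{(n)}$ to singular values. The product $r_1\cdots r_k$, evaluated at $PQ_0$, is the volume spanned by the first $k$ columns of $PQ_0$. It is at most $s_1(P)\cdots s_k(P)$. It is at least this quantity times the modulus of a $k\times k$ minor of a Haar matrix, whose logarithm is integrable. Hence
\begin{equation}\label{sv}
\bigl|\lambda_k^{(n)}-n^{-1}\av{\log s_k(P_n)}\bigr|\le C_N/n .
\end{equation}
In the stationary ergodic case, convergence follows from the Furstenberg--Kesten theorem \cite{FK} applied to the exterior powers of $P_n$. The limits are finite by (\ref{int}).

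To prove (\ref{as}), let $\Lambda=\log\|\wedge^kP_n\|_2^2$. It differs from $2\log(s_1\cdots s_k)$ by a bounded amount. With all other factors fixed, $e^\Lambda$ is a non-zero, non-negative polynomial $\Pi$ of degree at most $2N$ in the Gaussian matrix $A_t$. The Carbery--Wright inequality \cite{CW} gives
\[
\mathrm{Prob}\{\Pi\le\epsilon\av\Pi\}\le CN\epsilon^{1/(2N)},\qquad\epsilon>0,
\]
and Markov's inequality controls the upper tail. So the fourth central moment of $\Lambda$ with respect to $A_t$ is bounded in terms of $N$ alone. The same is then true of the fourth moments of the martingale differences of $\Lambda$. Burkholder's inequality gives $\av{(\Lambda-\av\Lambda)^4}\le C_Nn^2$. The Borel--Cantelli lemma and (\ref{sv}) yield (\ref{as}).

\medskip

We close with three examples. Take first Gaussian noise and $H_t=0$. Then $r_{k,t}$ is distributed as $\sigma\chi_{N-k+1}$, which is Newman's result, and both inequalities in (\ref{main}) are equalities. As $N\to\infty$ the circles $|z|=e^{\lambda_k}$ fill the disc $|z|\le v$ uniformly. So the constant $(\pi v^2)^{-1}$ in (\ref{count}) cannot be lowered.

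Take next real Gaussian noise and $H_t=MI$. By (\ref{BQ}),
\[
e^{2\lambda_k}=M^2+(1-2k/N)\,v^2+o(v^2)\qquad(v\to0).
\]
To this order the circles are evenly spread over the annulus $\bigl||z|^2-M^2\bigr|\le v^2$. This is the annulus found in \cite{Kh} for the eigenvalues of a perturbed Jordan block. The gaps are $\sigma^2/M^2+o(\sigma^2)$, so (\ref{fisher}) is attained to leading order. The disc and the annulus of \cite{Kh} thus reappear as the extreme cases of Theorems \ref{T1} and \ref{T3}.

Finally, consider the nonlinear system
\[
y_t=F(y_{t-1})+\Xi_t(y_{t-1})
\]
in $\mathbb R^N$, where $F$ is any $C^1$ map with bounded derivative and $y_0$ is fixed. Let the components of the fields $\Xi_t$ be independent copies of a centred, stationary $C^1$ Gaussian field whose gradient has covariance $\sigma^2I$. By stationarity, the value and the gradient of such a field at a point are independent, and their law does not depend on the point. Hence the matrices $A_t=\Xi_t'(y_{t-1})$ form a Gaussian noise that is independent of the whole trajectory, and so of $H_t=F'(y_{t-1})$. The Jacobian $\partial y_n/\partial y_0$ is exactly $P_n$. Its exponents $\lambda_k^{(n)}$ therefore satisfy (\ref{main}), (\ref{count}) and, with $M=\sup\|F'\|$, also (\ref{fisher}), whatever the dynamics of $F$ may be.

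\end{document}
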